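\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}

\title[A short proof of an invariant marginal approximation]
{A short proof of an invariant approximation formula for the marginal
density of sparse gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Fossgaard's invariant Laplace approximation to the
marginal density of sparse gaussian data with unknown noise level, in a
corrected form. Completing a square turns the relative error into a product of
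one-dimensional integrals. The leading term and the bound on the contribution
from the other orthants are obtained as originally stated. The original bound
on the Taylor error is shown to be false, and the interval for the noise
precision is shown to need a minimum length. We prove a corrected bound and
show, with generalized gaussian priors, that none of its terms can be removed.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the main theorem of Fossgaard's thesis
\cite[Chapter~2, Theorem~4.1]{Fos05}, a second order approximation of a
marginal density which does not depend on the parameterization of the model.
The theorem has a leading term and two error bounds: one for the Taylor terms
above second order, and one for the orthants which do not contain the estimate.

The theorem is false as printed, so we cannot prove it word for word. It admits
arbitrarily short intervals for the noise precision, and on these the leading
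term diverges. More seriously, even on intervals of proper length both printed
error bounds may tend to zero while the ratio of the marginal to its
approximation also tends to zero. We prove the theorem with these two defects
repaired, for the same class of priors and with the same leading term and
orthant bound. We also show that each term of the repaired Taylor bound is
attained.

\subsection{Wavelet denoising, code lengths, invariance}
In a wavelet basis, a natural image is described well by a small fraction of
its coefficients, and these are often modelled by a generalized gaussian
distribution (GGD) \cite{ML99}. Rissanen \cite{Ris00} chooses the coefficients
to keep by minimizing a code length. Fossgaard builds such a code length from a
bayesian marginal density. To make its approximation invariant in the sense of
Balasubramanian \cite{Bal97}, he expands about the minimum message length
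estimator of Wallace and Freeman \cite{WF87}. His argument constructs
coordinates with constant Fisher determinant and expands jointly in all
parameters. It fills Appendix~D of \cite{Fos05}, about twenty-eight pages, and
relies on tables of mixed derivatives in two further appendices. We know of no
other proof and no earlier correction.

\subsection{Laplace approximation in growing dimension}
Laplace's method for bayesian integrals was developed in \cite{TK86}. Growing
dimension was treated formally in \cite{SM95}, and error estimates are given in
\cite{Ogd18,TR21,Kat24,KK26}. These works assume smoothness on a neighbourhood
of the mode which carries nearly all the mass. Here the prior may have a cusp
within a few standard deviations of the mode in every coordinate, and we use
none of their theorems.

Several ideas are borrowed. Integrating the coefficients first and the common
parameter last is familiar from \cite{TK86,RMC09}. Adding up one-dimensional
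errors is the motivating example of Ogden \cite{Ogd18}. For the double
exponential prior, completing the square evaluates the one-dimensional
integrals exactly \cite{PS92}, \cite[Appendix~D]{Mic17}, and we treat other
priors as perturbations of that case. The splitting into orthants and the
division of the integrals in Section~\ref{s:xi} are Fossgaard's.

\subsection{Organization of the paper}
Section~\ref{s:main} defines the model, states the theorem and compares it with
the printed one. Section~\ref{s:ggd} applies it to GGD priors, which supply the
counterexamples. The theorem is proved in Appendix~\ref{a:proof}. The examples
are verified in Appendix~\ref{a:ggd}, which the proof does not use.

\section{Development of the invariant marginal formula}\label{s:main}

\subsection{Definition of problem and model}
Let $0<d<n$ and write the data as
$x=(x_\parallel,x_\perp)\in\mathbb R^d\times\mathbb R^{n-d}$. For
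$\theta\in\mathbb R^d$, a noise precision $\tau>0$ and a given $\lambda>0$, the
likelihood and the prior are
\[
f(x|\theta,\tau)=\Bigl(\frac{\tau}{2\pi}\Bigr)^{n/2}
 e^{-\frac\tau2(\|x_\perp\|^2+\|x_\parallel-\theta\|^2)},\qquad
\pi_\lambda(\theta)=\prod_{i=1}^d\lambda^{1/2}\pi_1(\lambda^{1/2}\theta_i),
\]
where $\pi_1=Ce^{-h}$ is a density on $\mathbb R$. With $\tau$ uniform on a
compact interval $I_\tau\subset(0,\infty)$, the marginal density is
\begin{equation}\label{e:m}
m=\frac1{|I_\tau|}\int_{I_\tau}\int_{\mathbb R^d}
 f(x|\theta,\tau)\,\pi_\lambda(\theta)\,d\theta\,d\tau .
\end{equation}
The Fisher determinant is $|F|=\frac n2\tau^{d-2}$. With $M=(n-d+2)/2$, put
\[
\Phi=-\log\frac{f\,\pi_\lambda}{|F|^{1/2}}
=-M\log\tau+\frac\tau2\bigl(\|x_\perp\|^2+\|x_\parallel-\theta\|^2\bigr)
 +\sum_i h(\lambda^{1/2}\theta_i)+\text{const}.
\]
The invariant estimator $(\theta^*,\tau^*)$ minimizes $\Phi$ on
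$\mathbb R^d\times I_\tau$. As in \cite{Fos05}, it is assumed to be a
stationary point with all $\theta_i^*\neq0$. Let $H$ be the Hessian of $\Phi$
there. We write $\phi$ and $P_G$ for the standard normal density and
distribution function, and keep the convention $\erf=2P_G-1$ of \cite{Fos05}.
Sums and products run over $1\le i\le d$.

\subsection{Outline of strategy}
The leading term is invariant, so it may be derived in any coordinates. We keep
$\theta$, because the integral over $\theta$ factorizes for fixed $\tau$. In
each factor we subtract the tangent line of $h$ and complete the square. What
remains of the prior does not depend on $\tau$, so all derivatives in $\tau$
fall on an explicit gaussian kernel. We then need Taylor's formula in one
variable only.

\subsection{Invariant Laplace approximation of the marginal}
Define
\begin{gather*}
t_i=\sqrt{\tau^*}\,|\theta_i^*|,\qquad y_i=\sqrt{\tau^*}\,|x_i|,\qquad
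u_i=\sqrt\lambda\,|x_i|,\qquad
c_i=1+\frac{\lambda}{\tau^*}h''(\lambda^{1/2}\theta_i^*),\\
N=M-\sum_i\frac{(y_i-t_i)^2}{c_i}.
\end{gather*}
With $\nu$ and $C_\nu$ as in condition (2) below, define also
\[
\zeta_i=C_\nu\nu|\nu-1|\Bigl(\frac{\lambda}{\tau^*}\Bigr)^{\nu/2}t_i^{\nu-2},
\qquad
D_i(\tau)=C_\nu\nu\Bigl(\frac\lambda\tau\Bigr)^{1/2}\times
\begin{cases}u_i^{\nu-1},&\nu\le1,\\ 1+u_i,&\nu>1.\end{cases}
\]
In terms of the signal to noise ratio $\Omega=d\tau/(n\lambda)$ used in
\cite{Fos05}, we have $\tau/\lambda=\frac nd\Omega$.

Let $m_+$ be the part of \eqref{e:m} that comes from the orthant containing
$\theta^*$, and put $1+\xi=m/m_+$. For fixed $\tau$, divide the integral over
$\mathbb R^d$ by the integral over this orthant. The quotient is continuous in
$\tau$, and $1+\xi$ is a weighted average of it. We fix a point
$\tau_1\in I_\tau$ at which the quotient equals $1+\xi$, and put
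$z_i=\sqrt{\tau_1}\,|x_i|$.

\begin{theorem}[Invariant second order approximation, corrected]\label{t:main}
Assume the following conditions.
\begin{enumerate}
\item \textup{(Shape of prior)} $\pi_1$ has variance $1$, and $h$ is even,
continuous and tends to $\infty$ at infinity.
\item \textup{(Smoothness and tails)} $h\in C^4(0,\infty)$, and for some
$0<\nu<2$ and $C_\nu>0$,
\[
|h^{(j)}(u)|\le C_\nu\Bigl|\frac{d^j}{du^j}u^\nu\Bigr|
\qquad(u>0,\ 1\le j\le4).
\]
\item \textup{(SNR and model size)} $\zeta=\max_i\zeta_i<1$.
\item \textup{(The interval)} $N>1$, and
$W=\{\sqrt N\log(\tau/\tau^*):\tau\in I_\tau\}$ satisfies
\[
\bigl[-\sqrt{2\log N},\sqrt{2\log N}\bigr]\subset W\subset
\bigl(-\log N,\sqrt2\log N\bigr).
\]
\item \textup{(Slope of prior)}
$\pi_1(u_i)>\sqrt{2/\pi}\,D_i(\tau_1)\sup_{[u_i,\infty)}\pi_1$ for every $i$.
\end{enumerate}
Then
\begin{equation}\label{e:main}
m=\tilde m\,e^{O(\kappa)}(1+\xi),\qquad
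\tilde m=\frac{(2\pi)^{(d+1)/2}}{|H|^{1/2}\,|I_\tau|}\,
 f(x|\theta^*,\tau^*)\,\pi_\lambda(\theta^*)\prod_iP_G(t_i),
\end{equation}
where
\begin{gather}
\kappa=\sum_i\frac{\zeta_i}{1+t_i^2}+\frac{A^2+B}{N},\label{e:kappa}\\
A=1+\sum_i\zeta_i+\sum_i(y_i+t_i)e^{-t_i^2/2},\qquad
B=\sum_it_i^3e^{-t_i^2/2},\notag
\end{gather}
and
\begin{equation}\label{e:xi}
1<1+\xi<\prod_i\left\{1+\frac{2P_G(-z_i)\sup_{\mathbb R}\pi_1}
{\pi_1(u_i)+\erf(z_i)\inf_{[0,u_i]}\pi_1
 -\sqrt{2/\pi}\,D_i(\tau_1)\sup_{[u_i,\infty)}\pi_1}\right\}.
\end{equation}
The implied constant depends only on $\nu$ and on upper bounds for
$(1-\zeta)^{-1}$ and $n/N$. In particular $e^{O(\kappa)}=1+O(\kappa)$ when
$\kappa\le1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:proof}.
\end{proof}

\subsection{Comments on Theorem~\ref{t:main}}
\begin{enumerate}
\item \emph{What is unchanged.} Conditions (1)--(3) follow from those of
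\cite{Fos05}, and $N$ is the number defined in its Appendix~D. Condition (5) is
the proviso in item (6) of the printed theorem, with $D_i=C_\nu\nu L_\nu$; both
error bounds are asserted there under all of items (1)--(6). Inequality
\eqref{e:xi} is the printed bound on $\xi$, each fraction being multiplied
above and below by $\pi_1(u_i)$. The printed formula allows the arguments of
$P_G$ to be multiplied by $1+o(\zeta)$, a freedom we do not need. It calls $H$
the Hessian of $e^{-\Phi}$, but its proof uses the Hessian of $\Phi$, as we do.

\item \emph{First correction.} The left inclusion in (4) is missing from the
printed statement. Some such condition is necessary: as $I_\tau$ shrinks to
$\tau^*$, the marginal has a finite limit while $\tilde m\to\infty$. The
argument in \cite{Fos05} does require the interval to be long enough, and
Chapter~3, Section~4 there uses exactly our inner interval.
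Remark~\ref{r:short} covers the shorter intervals.

\item \emph{Second correction.} With $\sigma_i=\sgn\theta_i^*$, the printed
theorem has, in place of $\kappa$,
\begin{align*}
\kappa_F={}&\frac43(1+\zeta)(2-\nu)
 \Bigl|\sum_i\sigma_i\zeta_i\Bigl(t_i+\frac2{t_i}\Bigr)e^{-t_i^2/2}\Bigr|
 +\frac1N\sum_it_i^2e^{-t_i^2/2}\\
&+\frac1{\sqrt{2\pi}\,N}
 \Bigl(\sum_i\sigma_i\bigl(y_i-\tfrac12t_i\bigr)e^{-t_i^2/2}\Bigr)^2 .
\end{align*}
This is exponentially small for large coefficients, and it lets opposite signs
cancel although $m/\tilde m$ does not depend on the signs.
Proposition~\ref{p:sharp} shows that it cannot replace $\kappa$.

\item \emph{The constants.} The dependence of the constant is not specified in
\cite{Fos05}. By Lemma~\ref{l:rho}(a), $N=M+O(d)$ with a constant depending
only on $\nu$ and $(1-\zeta)^{-1}$. So $n/N$ is bounded once $d/n$ is small,
and $N\sim M$ when $d=o(n)$.

\item \emph{Invariance.} We have
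$f\pi_\lambda|H|^{-1/2}=e^{-\Phi}(|F|/|H|)^{1/2}$. Under a reparameterization
$\Phi$ is a scalar, and at a stationary point $|F|$ and $|H|$ acquire the same
squared jacobian. Each $t_i$ is the ratio of an absolute mean to a standard
deviation in the fitted distribution. Hence $\tilde m$ is invariant.
\end{enumerate}

The printed bound is derived in \cite{Fos05} for the positive orthant. Let
$\kappa_F^+$ be its value there, that is, $\kappa_F$ with every $\sigma_i=1$.
We recover this bound when enough coefficients are of moderate size.

\begin{corollary}
In Theorem~\ref{t:main}, suppose also that $h$ is nondecreasing on
$(0,\infty)$, that all $t_i\ge1$, and that at least half of the $t_i$ are at
most $T$. Then \eqref{e:main} holds with $\kappa_F^+$ in place of $\kappa$, the
constant depending also on $T$.
\end{corollary}

\begin{proof}
By Lemma~\ref{l:rho}(a), $y_i=t_i+O(1)$, so $\kappa=O(d\zeta+d^2/N)$.
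Monotonicity of $h$ gives $y_i\ge t_i$. Each index with $t_i\le T$ has
$\zeta_i\ge T^{\nu-2}\zeta$. These indices alone make $\kappa_F^+$ at least a
constant multiple of $d\zeta+d^2/N$.
\end{proof}

\section{The approximation error for GGD priors}\label{s:ggd}

The GGD of unit variance has $h(u)=C_\nu|u|^\nu$ with
$C_\nu=(\Gamma(3/\nu)/\Gamma(1/\nu))^{\nu/2}$. For each row of the table below,
put $r=C_\nu\nu\lambda^{\nu/2}t^{\nu-1}$ and take data with
\[
x_i=(-1)^i(t+r)\quad(1\le i\le d),\qquad \|x_\perp\|^2=2M-dr^2 .
\]
Then $\theta_i=(-1)^it$, $\tau=1$ is a stationary point of $\Phi$. We compute
$N$ at this point and choose $I_\tau$ so that
$W=[-\frac12\log N,\frac12\log N]$. The integer $k$ tends to infinity, and
$\asymp$ denotes equality up to positive constant factors.

\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccccc|cc}
 &\nu&t&\lambda&d&n&\text{dominant term of }\kappa&\text{its order}\\ \hline
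\text{(a)}&3/2&k^2&t^{-2}&k^9&k^{11}&\sum\zeta_i/(1+t_i^2)&k\\
\text{(b)}&3/2&k^4&t^{-4/3}&k^8&k^9&(\sum\zeta_i)^2/N&k^{-5}\\
\text{(c)}&1&1&1/50&2k&k^3&(\sum(y_i+t_i)e^{-t_i^2/2})^2/N&k^{-1}\\
\text{(d)}&1&k&t^{-2}&\lceil e^{k^2/2}/k\rceil&d^2&B/N&k^2/n\\
\text{(e)}&1&k&t^{-2}&1&k&1/N&k^{-1}
\end{array}
\]

\begin{proposition}\label{p:sharp}
In each row, for large $k$, the stationary point is the invariant estimator,
and the conditions of Theorem~\ref{t:main} and of the printed theorem hold.
Moreover
\[
|\log(m_+/\tilde m)|\asymp\kappa\qquad\text{and}\qquad\kappa_F=o(\kappa).
\]
In row \textup{(a)} we have $d/n\to0$, $\Omega\to\infty$, $\kappa_F\to0$, and
the right side of \eqref{e:xi} tends to $1$, and yet $m/\tilde m\to0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{a:ggd}.
\end{proof}

Up to a constant factor, $\kappa$ is the sum of the five terms in the table, so
none of them can be removed. The factors $1+o(\zeta)$ inside $P_G$ do not
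rescue the printed bound. In rows (c)--(e) we have $\zeta=0$, and in rows (a)
and (b) their effect is exponentially small.

\appendix

\section{Proof of the approximation formula}\label{a:proof}

We have $x_i\theta_i^*\ge0$, since otherwise reversing the sign of $\theta_i^*$
would lower $\Phi$. Replacing $(x,\theta,\tau,\lambda)$ by
$(\sqrt{\tau^*}x,\sqrt{\tau^*}\theta,\tau/\tau^*,\lambda/\tau^*)$ multiplies
$m$, $m_+$ and $\tilde m$ by the same factor and preserves the conditions and
the bounds. After reflecting coordinates we may therefore assume
\[
\tau^*=1,\qquad \theta_i^*=t_i>0,\qquad x_i=y_i\ge0 .
\]
By (4), $N>e^2$ and $|\log\tau|<2$ on $I_\tau$. By (5),
$D_i(\tau_1)<\sqrt{\pi/2}$, and so $D_i(1)<4$.

\subsection{The other orthants}\label{s:xi}
Integration by parts, condition (2) and the unit variance give
\[
1=\int uh'(u)\pi_1(u)\,du\le C_\nu\nu\int|u|^\nu\pi_1(u)\,du\le C_\nu\nu .
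\]
Fix $i$ and $\tau$, and put $\epsilon=(\lambda/\tau)^{1/2}$ and $D=D_i(\tau)$.
If $\nu\le1$, then $\epsilon|h'(u_i+\epsilon z)|\le D$ for $z>0$. If $\nu>1$,
then $\epsilon\le D$, so $|u_i+\epsilon z|\le(1+u_i)(1+D|z|)$ and
\begin{equation}\label{e:slope}
\epsilon|h'(u_i+\epsilon z)|\le D(1+D|z|)^{\nu-1}\qquad(z\in\mathbb R).
\end{equation}
In both cases we obtain, for $z\ge0$,
\[
\pi_1(u_i+\epsilon z)\ge\pi_1(u_i)e^{-Dz-D^2z^2/2}\ge\pi_1(u_i)(1-Dz).
\]
Now take $\tau=\tau_1$ and substitute $\theta_i=x_i+z/\sqrt{\tau_1}$. By the
choice of $\tau_1$ we have $1+\xi=\prod_i(1+Q_i^-/Q_i^+)$, where
\begin{align*}
Q_i^-&=\int_{-\infty}^{-z_i}\pi_1(u_i+\epsilon z)\phi(z)\,dz
 <P_G(-z_i)\sup_{\mathbb R}\pi_1,\\
Q_i^+&=\int_{-z_i}^{\infty}\pi_1(u_i+\epsilon z)\phi(z)\,dz
 \ge\tfrac12\erf(z_i)\inf_{[0,u_i]}\pi_1
 +\tfrac12\pi_1(u_i)\bigl(1-\sqrt{2/\pi}\,D\bigr).
\end{align*}
The last bound comes from splitting the integral at $z=0$. Since $Q_i^->0$ and
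$\pi_1(u_i)\le\sup_{[u_i,\infty)}\pi_1$, this proves \eqref{e:xi}, whose
denominators are positive by (5).

\subsection{An exact factorization}
Put $g(\theta)=h(\lambda^{1/2}\theta)$ and $r_i=y_i-t_i$. Stationarity of
$\Phi$ means that
\[
g'(t_i)=r_i,\qquad \|x_\perp\|^2+\sum_ir_i^2=2M .
\]
The only entries of $H$ that can be nonzero are $\Phi_{\tau\tau}=M$,
$\Phi_{\tau\theta_i}=-r_i$ and $\Phi_{\theta_i\theta_i}=c_i=1+g''(t_i)$. Hence
$|H|=N\prod_ic_i$. By (2), $|c_i-1|\le\zeta_i$.

Write $\theta_i=t_i+v_i$, $\tau=e^s$ and
$\rho_i(v)=g(t_i+v)-g(t_i)-r_iv$. The stationarity equations give
\[
\frac{f(x|\theta,\tau)\pi_\lambda(\theta)}{f(x|\theta^*,1)\pi_\lambda(\theta^*)}
=\tau^{n/2}e^{-M(\tau-1)}\prod_i
 e^{-\tau v_i^2/2+(\tau-1)r_iv_i-\rho_i(v_i)} .
\]
Let $G_{i,s}$ be the normal density with mean $r_i(1-e^{-s})$ and variance
$e^{-s}$. Completing the square,
\[
e^{-\tau v^2/2+(\tau-1)r_iv}
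=(2\pi/\tau)^{1/2}\,e^{r_i^2(\cosh s-1)}\,G_{i,s}(v).
\]
As $\tau^{(n-d)/2}d\tau=e^{Ms}ds$, integration over the orthant yields
\[
m_+=\frac{(2\pi)^{d/2}}{|I_\tau|}f(x|\theta^*,1)\pi_\lambda(\theta^*)
 \int_{\log I_\tau}e^{\psi(s)}\,ds,
\]
where
\begin{align*}
p_i(s)&=\int_{-t_i}^\infty e^{-\rho_i(v)}G_{i,s}(v)\,dv,\\
\psi(s)&=-M(e^s-1-s)+(\cosh s-1)\sum_ir_i^2+\sum_i\log p_i(s).
\end{align*}
Dividing by $\tilde m$, we arrive at the identity
\begin{equation}\label{e:factor}
\frac{m_+}{\tilde m}=V\prod_iU_i,\qquad
U_i=\frac{\sqrt{c_i}\,p_i(0)}{P_G(t_i)},\qquad
V=\sqrt{\frac N{2\pi}}\int_{\log I_\tau}e^{\psi(s)-\psi(0)}\,ds .
\end{equation}
It remains to estimate these one-dimensional integrals.

\subsection{The integral over one coefficient}
We drop the index $i$ except on $\zeta_i$, and put
$\omega(v)=\rho(v)-\frac12g''(t)v^2$.

\begin{lemma}\label{l:rho}
For $v>-t$, with constants depending only on $\nu$ and, where shown, on $\eta$:
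\begin{enumerate}
\item[(a)] $r=O(1)$, and $|\rho(v)|\le\eta v^2+O_\eta(1)$ for every $\eta>0$;
\item[(b)] $\rho(v)=O(\zeta_iv^2)$, $\omega(v)=O(\zeta_i|v|^3/t)$, and
$\omega(v)=\frac16g'''(t)v^3+O(\zeta_iv^4/t^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $D=D_i(1)<4$. If $\nu>1$, then \eqref{e:slope} says that
$g'(y+z)=O((1+|z|)^{\nu-1})$. Taking $z=-r$ gives $r=O(1)$, because $\nu-1<1$.
Integration then gives $\rho(v)=O((1+|v|)^\nu)$.

If $\nu\le1$, put $a=C_\nu\lambda^{\nu/2}t^{\nu-1}$. Then $|r|\le\nu a$ and
\[
|g(t+v)-g(t)|\le C_\nu\lambda^{\nu/2}|(t+v)^\nu-t^\nu|\le a|v| .
\]
Here $\nu a=D(y/t)^{1-\nu}=O(1)$, since $y/t=1+r/t\le1+\zeta_i/(1-\nu)$ when
$\nu<1$. So $r=O(1)$ and $\rho(v)=O(|v|)$.

(b) By (2), $|g''(t+\sigma v)|\le\zeta_i(1-\sigma)^{\nu-2}$ for $0\le\sigma<1$.
Thus
\[
|\rho(v)|=v^2\Bigl|\int_0^1(1-\sigma)g''(t+\sigma v)\,d\sigma\Bigr|
\le\zeta_iv^2/\nu .
\]
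On $[t/2,\infty)$ we have $g^{(j)}=O(\zeta_it^{2-j})$ for $j=2,3,4$, so
Taylor's formula gives the other two claims for $v\ge-t/2$. For $-t<v<-t/2$
they hold because $|v|\asymp t$ and each of $\rho(v)$, $g''(t)v^2$ and
$g'''(t)v^3$ is $O(\zeta_iv^2)$.
\end{proof}

\begin{lemma}\label{l:one}
For $|s|\le2$, the function $\log p$ and its first four derivatives are $O(1)$.
With $b=\zeta_i+(y+t)e^{-t^2/2}$,
\[
(\log p)'(0)=O(b),\qquad(\log p)''(0)=O(b+t^3e^{-t^2/2}),\qquad
\log U=O\Bigl(\frac{\zeta_i}{1+t^2}\Bigr).
\]
\end{lemma}

\begin{proof}
Since $r=O(1)$ and the variance of $G_s$ lies in $[e^{-2},e^2]$, we have
$\partial_s^jG_s(v)=O(e^{-v^2/20})$ for $0\le j\le4$. By Lemma~\ref{l:rho},
$e^{-\rho(v)}-1=O(\zeta_iv^2e^{v^2/40})$. Differentiating under the integral
sign, we find that $p^{(j)}=O(1)$ and
\begin{equation}\label{e:p}
p^{(j)}(s)=\frac{d^j}{ds^j}P_G(ye^{s/2}-re^{-s/2})+O(\zeta_i).
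\end{equation}
The range $0\le v\le1$ alone bounds $p$ below by a positive constant. This
proves the first claim. At $s=0$ the main term of \eqref{e:p} equals, for
$j=0,1,2$ respectively,
\begin{equation}\label{e:p0}
P_G(t),\qquad \phi(t)\bigl(y-\tfrac t2\bigr),\qquad
t\phi(t)\Bigl(\tfrac14-\bigl(y-\tfrac t2\bigr)^2\Bigr).
\end{equation}
As $y=t+O(1)$ and $b=O(1)$, the two derivative estimates follow.

Since $U\asymp1$, it remains to estimate $U-1$. For $t\le1$, \eqref{e:p} gives
$U-1=O(\zeta_i)$. Let $t\ge1$. Both $e^{-cv^2/2}$ and
$e^{-cv^2/2-\omega}=e^{-v^2/2-\rho}$ are $O(e^{-(1-\zeta)v^2/4})$. Using
$|e^{-\omega}-1+\omega|\le\omega^2\max(1,e^{-\omega})$ and
Lemma~\ref{l:rho}(b), we get
\begin{equation}\label{e:U}
\sqrt c\,p(0)=P_G(t\sqrt c)
 -\sqrt c\int_{-t}^\infty\omega(v)\phi(v\sqrt c)\,dv+O(\zeta_i^2/t^2).
\end{equation}
The cubic term of $\omega$ integrates to zero over $(-t,t)$ and is
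$O(\zeta_iv^4/t^2)$ for $v>t$. So the integral is $O(\zeta_i/t^2)$. Finally,
$P_G(t\sqrt c)-P_G(t)=O(\zeta_ite^{-(1-\zeta)t^2/2})=O(\zeta_i/t^2)$.
\end{proof}

\subsection{The integral over the noise precision}

\begin{lemma}\label{l:V}
$\log V=O(\delta)$, where $\delta=(A^2+B)/N\ge1/N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:one}, $\psi'(0)=O(A)$ and
\[
\psi''(0)+N=\sum_ir_i^2(1-c_i^{-1})+\sum_i(\log p_i)''(0)=O(A+B).
\]
The third and fourth derivatives of $\psi$ are $O(M+d)=O(N)$ for $|s|\le2$.
With $w=s\sqrt N$, Taylor's formula gives
\begin{gather*}
V=\int_We^{R(w)}\phi(w)\,dw,\qquad
R(w)=\alpha_1w+\alpha_2w^2+\alpha_3w^3+O(w^4/N),\\
\alpha_1=\frac{\psi'(0)}{\sqrt N}=O\Bigl(\frac A{\sqrt N}\Bigr),\qquad
\alpha_2=\frac{\psi''(0)+N}{2N}=O\Bigl(\frac{A+B}N\Bigr),\qquad
\alpha_3=O\Bigl(\frac1{\sqrt N}\Bigr).
\end{gather*}
On $W$ we have $|w|\le2\log N$, so the last two terms of $R$ are $O(1)$. For
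every $\eta>0$ we have $t^3e^{-t^2/2}\le\eta+O_\eta(te^{-t^2/2})$, and thus
$B\le\eta d+O_\eta(A)$. A small fixed $\eta$ gives
$|\alpha_2|\le\frac18+O(A/N)$. Since $|w|\le2\sqrt N$, it follows that
\begin{equation}\label{e:R}
|R(w)|\le\tfrac18w^2+O(1+\sqrt\delta\,|w|)\le\tfrac14w^2+O(1+\delta)
\qquad(w\in W).
\end{equation}
As $W\supset[-1,1]$, we conclude that $\log V=O(1+\delta)$. This settles the
case $\delta\ge1$, and shows that $V\asymp1$ otherwise.

For $\delta\le1$, the inequality $|e^R-1-R|\le R^2e^{|R|}$ and \eqref{e:R} give
\[
e^{R(w)}=1+\alpha_1w+\alpha_3w^3+O\bigl(\delta(1+w^8)e^{w^2/4}\bigr).
\]
The polynomial has integral $1$ against $\phi$ over $\mathbb R$. Outside $W$ we
have $|w|\ge\sqrt{2\log N}$, so that region contributes $O(1/N)$ to this
integral. Hence $V=1+O(\delta)$.
\end{proof}

Inserting Lemmas~\ref{l:one} and~\ref{l:V} into \eqref{e:factor} gives
$\log(m_+/\tilde m)=O(\kappa)$. Since $m=m_+(1+\xi)$, Theorem~\ref{t:main} is
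proved.\qed

\begin{remark}\label{r:short}
Drop the left inclusion in (4), so that $W$ may be any interval of positive
length that contains $0$ and satisfies the right inclusion. Let $\kappa\le1$.
The estimates up to \eqref{e:R} are unchanged, and they give
$e^R=1+O(\sqrt\delta(1+w^4)e^{w^2/4})$. The error integrates to
$O(\sqrt\delta\min(1,|W|))$, while $\int_W\phi\asymp\min(1,|W|)$. Therefore
\[
m=\tilde m\,\bigl(1+O(\sqrt\kappa)\bigr)(1+\xi)\int_W\phi(w)\,dw .
\]
\end{remark}

\section{Verification of the GGD examples}\label{a:ggd}

We prove Proposition~\ref{p:sharp} in the notation of Appendix~\ref{a:proof}.

\emph{The conditions.} In every row $g$ is convex, $g'(y)=O(1)$ and $d=o(n)$.
For fixed $\tau\in I_\tau$, the minimizer of $\Phi$ in $\theta$ satisfies
$|x_i-\theta_i|\le g'(y)/\tau\le e^2g'(y)$. On the product of the box
$\{\theta:|x_i-\theta_i|\le e^2g'(y)\text{ for all }i\}$ with $I_\tau$, we have
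$\tau\|x_\parallel-\theta\|^2<M$ for large $k$. This makes the Hessian of
$-M\log\tau+\frac\tau2\|x_\parallel-\theta\|^2$ positive definite. So $\Phi$ is
strictly convex on that product, and the stationary point is the global
minimizer. Conditions (1) and (2) hold for every GGD, also in their printed
form. Further, $\zeta\to0$ and $N\sim M\to\infty$, which gives (3) and (4).
Since $\pi_1$ decreases on $(0,\infty)$, condition (5) reads
$D_i(\tau_1)<\sqrt{\pi/2}$. It holds because $D_i(\tau)=1/(5\sqrt\tau)$ in row
(c), and $D_i\to0$ uniformly on $I_\tau$ in the other rows.

\emph{The two bounds.} We have $\zeta\asymp k^{-4}$ in (a), $\zeta\asymp k^{-6}$
in (b), and $\zeta=0$ otherwise. The last two columns of the table follow by
substitution. In (a), (b) and (e), $\kappa_F$ is smaller than every power of
$1/k$. In (c) the signs cancel and $\kappa_F=O(k^{-2})$. In (d),
$\kappa_F=O(k/n)$. Thus $\kappa_F=o(\kappa)$ in each row.

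\emph{The true error.} We use \eqref{e:factor}. In every row $\delta\to0$.
In the last step of Lemma~\ref{l:V}, use instead
$e^R=1+R+\frac12R^2+O(|R|^3e^{|R|})$, together with
$R^2=\alpha_1^2w^2+O((A/N+\delta^{3/2})(1+w^8))$. This gives
\begin{equation}\label{e:V2}
\log V=\alpha_2+\tfrac12\alpha_1^2+O(A/N+\delta^{3/2}).
\end{equation}

(a) Here $g^{(4)}>0$ on $(0,\infty)$, and $g^{(4)}\asymp t^{-4}$ on
$[t-1,t+1]$. So $\omega(v)-\frac16g'''(t)v^3$ is nonnegative for $v>-t$, and is
of order $t^{-4}v^4$ for $|v|\le1$. In \eqref{e:U} the cubic term contributes
an exponentially small amount, and $\zeta^2/t^2=O(t^{-6})$. Together with
Lemma~\ref{l:one} this gives $-\log U_i\asymp t^{-4}$, so that
$-\sum_i\log U_i\asymp k$. On the other hand $\log V=O(1/k)$. Each factor in
\eqref{e:xi} is $1+O(e^{-t^2/20})$, because $u_i\to1$. Hence their product
tends to $1$, and $m/\tilde m\to0$. Also $\Omega=k^2$.

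(b) We have $\partial_sG_s(v)|_{s=0}=(\frac12-\frac12v^2+rv)\phi(v)$, and
$(e^{-\rho(v)}-1)/\zeta\to-v^2/2$ by Lemma~\ref{l:rho}(b). The convergence is
dominated, by the bound used for \eqref{e:p}, and the main term of \eqref{e:p}
for $j=1$ is exponentially small. Therefore
\[
\frac{p'(0)}\zeta\longrightarrow\int\frac{v^4-v^2}4\,\phi(v)\,dv=\frac12 .
\]
As $p(0)\to1$, we get $\alpha_1^2\sim d^2\zeta^2/(4N)\asymp k^{-5}$. The other
terms of \eqref{e:V2}, and $\sum_i\log U_i$, are $O(k^{-6})$.

In the remaining rows $\rho=0$ and $c=1$. So $U_i=1$, and \eqref{e:p0} gives
$p(0)$, $p'(0)$ and $p''(0)$ exactly.

(c) We find $\alpha_1^2\asymp d^2/N\asymp1/k$. The other terms of \eqref{e:V2}
are $O(k^{-3/2})$.

(d) We find $-\alpha_2\sim dt^3\phi(t)/(8N)\asymp k^2/n$. Since $A\asymp1$, the
other terms of \eqref{e:V2} are $O(1/n)$.

(e) On $\log I_\tau$ we have $\psi(s)-\psi(0)=-M(e^s-1-s)+O(k^{-2})$, and
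$N=M+O(k^{-2})$. Since $e^s-1-s\ge\frac13\min(s^2,|s|)$, extending the integral
of $e^{-M(e^s-1-s)}$ to $\mathbb R$ changes $V$ by $o(1/M)$. By Stirling's
series,
\[
V=\sqrt{\frac M{2\pi}}\,e^MM^{-M}\Gamma(M)+o(1/M)=1+\frac1{12M}+o(1/M).
\]
This completes the proof of Proposition~\ref{p:sharp}.\qed

\end{document}
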